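\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\renewcommand{\P}{\mathbb P}
\newcommand{\Pc}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}

\title{How many selections from an array can satisfy a Bernstein type inequality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fix $d\ge3$ and a list of $m$ cells of $[n]^d$, with $n\le m\le n^2$. Relabel the $d$ directions by independent random permutations, and let $T$ be the sum of a $[0,1]$-valued array over the relabelled cells. For two such lists, Banerjee and Sordello proved tail bounds of the type $2\exp\{-t^2/(A\E[T]+Bt)\}$ with $A$ and $B$ of order $m/n$. We determine how far a better list can reduce $B$. If the bound holds for all arrays and $A\le n^{o(1)}m/n$, then $B\ge(1-o(1))m/(n\log m)$. Conversely, if $n$ is large and $m$ is a multiple of $n$ of order at least $n\log n$, some list achieves $B=(1+\varepsilon)m/(n\log m)$ with $A=O(B)$, for any fixed $\varepsilon>0$. In particular, with a given constant $B$ and a suitable constant $A$, the threshold for the number of selections is $Bn\log n$.
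\end{abstract}

\section{Patterns and Bernstein Inequalities}

Let $a:[n]^d\to[0,1]$ be an array of fixed dimension $d\ge3$, and let $\Pc$ be a \emph{pattern}, that is, a list of $m$ cells of $[n]^d$ with repetitions allowed. We study the statistic
\begin{equation}\label{def:T}
T:=\sum_{(i_1,\dots,i_d)\in\Pc}a\big(\sigma_1(i_1),\dots,\sigma_d(i_d)\big),
\end{equation}
where $\sigma_1,\dots,\sigma_d$ are independent uniform permutations of $[n]$. For $A,B>0$, we say that $\Pc$ is \emph{$(A,B)$-Bernstein} if, for every such array and every $t>0$,
\begin{equation}\label{def:B}
\P\big(|T-\E[T]|\ge t\big)\le2\exp\left\{-\frac{t^2}{A\E[T]+Bt}\right\}.
\end{equation}
The pattern is fixed first, so the array may be tailored to it.

The two dimensional pattern $\{(i,i)\}$ gives the statistic of Hoeffding \cite{Hoe}, for which Chatterjee \cite{Cha} proved (\ref{def:B}) with $A=4$ and $B=2$. In dimension three, the patterns $\{(i,j,i)\}$ and $\{(i,i,i)\}$ give, in distribution, the statistics
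\[
T_1=\sum_{i,j}a(i,j,\sigma(i))\qquad\text{and}\qquad T_2=\sum_ia(i,\sigma(i),\pi(i))
\]
of Banerjee and Sordello \cite{BS}, who obtained the following bounds by exchangeable pairs.

\begin{theorem}[\cite{BS}]\label{thm:BS}
The pattern of $T_1$ is $(4n,2n)$-Bernstein, and
\[
\P\big(|T_2-\E[T_2]|\ge t\big)\le2\exp\left\{-\frac{(t-3+O(1/n))^2}{12\E[T_2]+18+6(1+O(1/n))(t-3)}\right\}.
\]
\end{theorem}

Thus $n$ selections concentrate, up to constants, like independent ones, while $n^2$ selections lose a factor $n$. For $T_1$ this loss is real: the array $\ind\{i=k\}$ makes $T_1$ equal to $n$ times the number of fixed points of $\sigma$, which rules out $A+B=o(n)$. A gain in the order of the constants has to come from a different pattern. We ask how many cells can be selected with no loss, and how small the loss can be beyond that number.

A \emph{diagonal} is a pattern of $n$ cells that uses every index in every direction once. Logarithms are natural, and we put
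\[
b:=\frac{m}{n\log m},\qquad\beta:=\max\{1,b\}.
\]

\begin{theorem}\label{thm:main}
Fix $d\ge3$ and let $n\le m\le n^2$.
\begin{enumerate}
\item[(i)] For every pattern of $m$ cells and every $\eta\in[3^d/n,1)$, there is a $\{0,1\}$-valued array with
\begin{equation}\label{eq:lower}
\E[T]\le\eta m\qquad\text{and}\qquad\P(T=m)\ge(3^dm/\eta)^{-n}.
\end{equation}
Consequently, as $n\to\infty$, an $(A,B)$-Bernstein pattern with $A\le n^{o(1)}m/n$ has $B\ge(1-o(1))\,b$.
\item[(ii)] For every $\varepsilon>0$ there is $C=C(d,\varepsilon)$ with the following property. Let $m=nD$, and let $\Pc$ consist of $D$ independent uniformly random diagonals. With probability tending to one as $n\to\infty$, uniformly in $1\le D\le n$, the pattern $\Pc$ is $(C\beta,\ b+\varepsilon\beta)$-Bernstein.
\end{enumerate}
\end{theorem}

This locates the limits of both bounds in Theorem \ref{thm:BS}. For every $c<6$ and large $n$, the coefficient $B=6$ of $T_2$ is attained by a pattern of $n\lfloor c\log n\rfloor$ cells, with a constant $A$ in place of $12$. These cells may be taken distinct, since the expected number of repetitions is at most $D^2n^{2-d}\to0$. For $c>6$ and any constant $A$, no pattern of that size works. With $n^2$ cells, the coefficient $2n$ of $T_1$ can be reduced to $(\frac12+\varepsilon)n/\log n$, with $A=O(n/\log n)$, and the constant $\frac12$ is optimal.

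For one permutation, Bernstein and Bennett inequalities are given by Albert \cite{Alb} and Polaczyk \cite{Pol}. For $D$ diagonals, H\"older's inequality multiplies the constants of a single diagonal by $D=m/n$. The same loss occurs in the colouring method of Janson \cite{Jan}. Cheng and Barber \cite{CB} treat weighted sums of tensors that are exchangeable in each direction, which include (\ref{def:T}); for sparse patterns their linear term is again of order $m/n$. With independent labels in place of permutations, $T$ is an incomplete $U$-statistic, for which Bernstein inequalities are due to Maurer \cite{Mau} and Ke \cite{Ke}. We know of no earlier pattern with $A+B=o(m/n)$.

\section{On the method of relative entropy}

We begin by extending $T$ to labellings that need not be permutations.

\begin{definition}
An \emph{index} is an element $v=(s,i)$ of $V=[d]\times[n]$, and $s$ is its direction. A cell is identified with its set $e$ of $d$ indexes. For $x\in[n]^V$, let $x_e$ be the tuple of labels on $e$, ordered by direction, and set
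\[
T(x):=\sum_{e\in\Pc}a(x_e),\qquad U(x):=\frac m{n^d}\sum_{\text{all cells }e}a(x_e).
\]
For a family $q=(q_v)$ of laws on $[n]$, we write $T(q)$ and $U(q)$ for the expectations under $\bigotimes_vq_v$.
\end{definition}

\noindent
If $x$ is a permutation in each direction, then $U(x)=\E[T]$. We use three standard facts.
\begin{itemize}
\item Relative entropy satisfies the variational formula
\begin{equation}\label{eq:gibbs}
\log\E_R[e^G]=\max_Q\big\{\E_Q[G]-\KL(Q\|R)\big\}.
\end{equation}
Also $\KL(Q\|R)=\E_R[\varphi(dQ/dR)]$, where $\varphi(f)=f\log f-f+1\ge0$.
\item The function $\Delta(x,y):=(\sqrt x-\sqrt y)^2$ is convex and homogeneous, hence subadditive, and $\sqrt\Delta$ is a metric. It is at most $\min\{|x-y|,(x-y)^2/y\}$.
\item Since squared Hellinger distance is bounded by relative entropy, $0\le g\le1$ implies
\begin{equation}\label{eq:hell}
\Delta(\E_Q[g],\E_R[g])\le\KL(Q\|R).
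\end{equation}
\end{itemize}

To remove the permutations we use the permanent inequality of Bristiel and Caputo, which sharpens that of Carlen, Lieb and Loss \cite{CLL}.

\begin{lemma}[Corollary 1.14 in \cite{BC}]\label{lem:BC}
Let $r=n\log n/\log(n!)$ and let $\sigma$ be a uniform permutation of $[n]$. For nonnegative functions $f_1,\dots,f_n$ on $[n]$,
\[
\E\Big[\prod_if_i(\sigma(i))\Big]\le\prod_i\Big(\frac1n\sum_xf_i(x)^r\Big)^{1/r}.
\]
\end{lemma}

Let $G(x)$ be a linear combination of functions of the tuples $x_e$. Once the other directions are fixed, $e^G$ is a product over the indexes of the remaining one. Applying Lemma \ref{lem:BC} and Jensen's inequality in each direction in turn gives
\begin{equation}\label{eq:iid}
\E\big[e^{G(\sigma_1,\dots,\sigma_d)}\big]\le\big(\E[e^{\rho G(X)}]\big)^{1/\rho},\qquad\rho:=r^d=1+o(1),
\end{equation}
where $X$ is uniform on $[n]^V$.

\section{Strategy of the Proofs}

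For the lower bound we cut $[n]^d$ into somewhat more than $m$ boxes and mark those that meet the pattern. Few boxes are marked. Yet the permutations preserve every box with probability about $m^{-n}$, whatever the dimension.

For the upper bound, (\ref{eq:gibbs}) and (\ref{eq:iid}) reduce the problem to comparing $\E_Q[T]$ with $\E_Q[U]$ in terms of the entropy of an arbitrary law $Q$. We first do this for product laws. When the entropy is small, it suffices that small sets of indexes span few edges in each two dimensional projection of the pattern. This kind of sparsity is familiar from the spectral theory of random graphs \cite{FKS}.

When the entropy is large, we would like a union bound over arrays, but there are too many. If the densities in direction $s$ are at most $M_s$, however, the labels in that direction can be replaced by a sample of slightly more than $M_s$ labels, as in importance sampling \cite{CD}. The union bound then works as long as $M_1\cdots M_d\le m^{1-\delta}$. A cell outside this range carries nearly $\log m$ units of entropy on its indexes. Each index serves $m/n$ cells, and this produces the coefficient $b$.

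Finally we pass to general laws by conditioning on a small random set of labels. This device is due to Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}; see \cite{JKR} for its use with partition functions. The passage loses a large constant factor. To keep $b$ exact, we count the cells of high entropy under $Q$ itself and transfer only the others.

\section{Proofs of the results}

To prove part (i), put $R=\lceil2(m/\eta)^{1/d}\rceil\le3(m/\eta)^{1/d}\le n$. Divide $[n]$ into $R$ blocks of size at most $2n/R$, and call a product of $d$ blocks a box. Let $a$ be the indicator of the union of the boxes that meet $\Pc$. Its average is at most $m(2/R)^d\le\eta$, so $\E[T]\le\eta m$.

The probability that a uniform permutation maps each block to itself is the reciprocal of a multinomial coefficient, so it is at least $R^{-n}$. When all $d$ permutations do this, $T=m$. This proves (\ref{eq:lower}).

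Comparing with (\ref{def:B}) at $t=(1-\eta)m$, we obtain
\[
B\ge\frac{(1-\eta)^2m}{n\log(3^dm/\eta)+\log2}-\eta A.
\]
If $A\le n^{o(1)}m/n$, choose $1/\eta=\max\{1,An/m\}\log^2n=n^{o(1)}$. The right side is then $(1-o(1))b$. \hfill$\square$

\begin{remark}
With $\eta=n^{-1/2}$, the probability in (\ref{eq:lower}) is at least $e^{-3n\log n}$ for large $n$. Hence a Bennett type bound $2\exp\{-ct\log(1+t/\E[T])\}$ with constant $c>0$ forces $m=O(n)$. The extra logarithm in the number of selections is available only for Bernstein's inequality.
\end{remark}

We turn to part (ii). From now on $n$ is large enough that $\rho\le2$, and $\Pc$ consists of $D$ diagonals, so every index lies in exactly $D$ of its cells. Fix $0<\delta<1/(4d)$ and put $\psi(\lambda)=(e^{2\lambda}-1)/2$. The symbol $\lesssim$ hides a constant depending only on $d$ and on any subscript shown. The phrase ``for large $n$'' is always uniform in $D$, in the array and in the laws considered.

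\begin{proposition}\label{prop:good}
With probability tending to one, $\Pc$ has the following two properties.
\begin{enumerate}
\item[(G1)] If $h:V\to[0,1]$ and $\sum_vh_v\le n/\log^7n$, then
\[
\sum_{e\in\Pc}\ \sum_{\{u,v\}\subset e}h_uh_v\le20d^2\beta\sum_vh_v,
\]
the inner sum being over pairs of distinct indexes.
\item[(G2)] Let $R_1,\dots,R_d$ be positive integers with $R_1\cdots R_d\le2^dm^{1-\delta/2}$, and let $\hat a:\prod_s[R_s]\to\{0,\frac1m,\dots,1\}$. Define $\hat T,\hat U$ like $T,U$, using $\hat a$. If the labels $Y_{(s,i)}$ are independent and uniform on $[R_s]$, then for every multiple $\lambda$ of $1/m$ in $[-m,m]$,
\[
\log\E\big[\exp\{\lambda\hat T(Y)-\psi(\lambda)\hat U(Y)\}\big]\le m^{1-\delta/3}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Split the diagonals into at most $5\beta$ groups, each containing at most $\log n$ of them. The projection of a group onto two directions is a bipartite multigraph made of $D_0\le\log n$ independent uniform perfect matchings. For $k\le n/\log^6n$, the probability that some $k$ indexes span at least $6k$ of its edges is at most
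\[
\binom nk^2\binom{kD_0}{6k}\Big(\frac kn\Big)^{6k}\le\Big[D_0^6\Big(\frac kn\Big)^4\Big]^k\le\Big(\frac kn\Big)^{3k}.
\]
The sum over $k$ is $O(n^{-3})$. So, with probability tending to one, this happens for no group and no pair of directions.

Consider one of these multigraphs, and let $W=\{v:h_v>1/\log n\}$, so that $|W|\le n/\log^6n$. An edge not contained in $W$ has $h_uh_v\le(h_u+h_v)/\log n$, and such edges contribute at most $\sum h_v$. For the others we use $h_uh_v\le\min\{h_u,h_v\}$. They contribute at most
\[
\int_0^16\,|\{v\in W:h_v>y\}|\,dy\le6\sum_vh_v.
\]
Summing over groups and pairs of directions proves (G1).

For (G2), let $w$ be a fixed $[0,1]$-valued function of the cells, with average $\bar w$. By (\ref{eq:iid}), its sum over one random diagonal has moment generating function at most
\[
\big(1+(e^{2\lambda}-1)\bar w\big)^{n/2}\le e^{n\bar w\psi(\lambda)}.
\]
Take $w(e)=\hat a(Y_e)$, so that $m\bar w=\hat U(Y)$. It follows that the expectation in (G2) has mean at most one over the choice of $\Pc$. There are $\exp\{O(m^{1-\delta/2}\log m)\}$ choices of $(R_s)$, $\hat a$ and $\lambda$. Markov's inequality and a union bound finish the proof.
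\end{proof}

Fix a pattern with these two properties. By (G1), any two indexes lie together in $\lesssim\beta$ of its cells.

Given laws $q=(q_v)$, let $\pi_s=\frac1n\sum_iq_{(s,i)}$, and let $f_v=dq_v/d\pi_s$ for $v$ in direction $s$. Write $\la\cdot\ra$ for integration against $\pi_1\otimes\dots\otimes\pi_d$, regarding $f_v$ as a function of the $s$th variable. Then
\[
T(q)=\sum_{e\in\Pc}\Big\la a\prod_{v\in e}f_v\Big\ra,\qquad U(q)=m\la a\ra.
\]
Since $\sum_if_{(s,i)}=n$, we also have
\begin{equation}\label{eq:first}
\sum_{e\in\Pc}\sum_{v\in e}\la af_v\ra=d\,U(q).
\end{equation}
We measure entropy by
\begin{equation}\label{eq:K}
K(q):=\sum_v\la\varphi(f_v)\ra\le\sum_v\KL(q_v\|\mathrm{unif}).
\end{equation}
The inequality holds because the difference is $n\sum_s\KL(\pi_s\|\mathrm{unif})$. From $\varphi(f)\ge f(\log f-1)$ we get
\begin{equation}\label{eq:trunc}
\sum_v\la(f_v-M)_+\ra\le\frac{2K(q)}{\log M}\qquad(M\ge e^2).
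\end{equation}

Let $j_v(x)$ be the least integer $j\ge1$ with $f_v(x)\le m^{\delta j}$. Call a labelled cell $(e,x_e)$ \emph{light} if $\delta\sum_{v\in e}j_v(x_v)\le1-\delta$, and \emph{heavy} otherwise. Let $T^\circ(q)$ be the part of $T(q)$ contributed by light labelled cells.

\begin{proposition}\label{prop:product}
For each $\theta>0$ there is $C_0=C_0(d,\delta,\theta)$ such that, for large $n$, all arrays and all $q$,
\begin{align}
\Delta\big(T(q),U(q)\big)&\lesssim\beta K(q),\label{eq:prodG}\\
T^\circ(q)&\le C_0U(q)+\theta\beta K(q).\label{eq:prodP}
\end{align}
\end{proposition}

\begin{proof}
Write $K=K(q)$ and $U=U(q)$.

\medskip\noindent
\emph{Case 1: $K\le n/\log^8n$.} Decompose $f_v=1+g_v+l_v$, where $l_v=(f_v-2)_+$ and hence $|g_v|\le1$. Put $h_v=\max\{\la g_v^2\ra,\la l_v\ra\}\le1$. Since $g_v^2+l_v\lesssim\varphi(f_v)$, we have $\sum h_v\lesssim K$, and (G1) gives
\[
\Sigma:=\sum_{e\in\Pc}\sum_{\{u,v\}\subset e}h_uh_v\lesssim\beta K.
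\]
Expand the products in $T(q)$. The constant terms give $U$. The terms with exactly one factor $g$ or $l$ sum to zero, by (\ref{eq:first}). The others are of three kinds.
\begin{itemize}
\item A term containing $l_ul_v$ is at most $h_uh_v$ in absolute value. These terms contribute $\lesssim\Sigma$.
\item A term with exactly one factor $l_u$ and with some factor $g_v$ is bounded by $\la al_u|g_v|\ra\le\la af_u\ra^{1/2}(h_uh_v)^{1/2}$. By Cauchy--Schwarz and (\ref{eq:first}), these terms contribute $\lesssim\sqrt{U\Sigma}$.
\item A term with no factor $l$ contains some $g_ug_v$, and is bounded by $\la a\ra^{1/2}(h_u+h_v)/2$. These terms contribute $\lesssim\sqrt{U/m}\,DK\le\sqrt{U\beta K}$, because $DK/n\le\beta$.
\end{itemize}
Thus $|T(q)-U|\lesssim\sqrt{U\beta K}+\beta K$, which implies (\ref{eq:prodG}).

Next take a constant $M\ge e^2$ and expand instead with $f_v=\min\{f_v,M\}+(f_v-M)_+$. By (\ref{eq:first}), the terms with at most one factor of the second type contribute at most $(d+1)M^dU$. For the rest, apply (G1) to $h_v=\la(f_v-M)_+\ra$. By (\ref{eq:trunc}) they contribute $\lesssim\beta K/\log M$. Since $T^\circ(q)\le T(q)$, a large enough $M$ gives (\ref{eq:prodP}).

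\medskip\noindent
\emph{Case 2: $K>n/\log^8n$.} Take any $M_1,\dots,M_d\ge1$ with product at most $m^{1-\delta}$. For $v$ in direction $s$, let $\tilde q_v$ have density
\[
\tilde f_v=\min\{f_v,M_s\}+\gamma_v,\qquad\gamma_v=\la(f_v-M_s)_+\ra,
\]
with respect to $\pi_s$. Then $\la\varphi(\tilde f_v)\ra\le\la\varphi(f_v)\ra$. This is trivial if $\gamma_v=0$. Otherwise convexity gives $\varphi(f_v)-\varphi(\tilde f_v)\ge(f_v-\tilde f_v)\log\tilde f_v$, and the mean of the right side is the covariance of two nondecreasing functions of $f_v$.

We claim that, for every fixed $\Lambda$ and large $n$,
\begin{equation}\label{eq:capped}
\lambda T(\tilde q)-\psi(\lambda)U(\tilde q)\le2\beta K\qquad(|\lambda|\le\Lambda).
\end{equation}
Put $R_s=\lceil M_sm^{\delta/(2d)}\rceil$, which is allowed in (G2). Draw $\xi_{s,1},\dots,\xi_{s,R_s}$ from $\pi_s$, all independently. Let $\hat a(y_1,\dots,y_d)$ be $a(\xi_{1,y_1},\dots,\xi_{d,y_d})$ rounded down to a multiple of $1/m$. For $v$ in direction $s$, define on $[R_s]$
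\[
w_v(y)=\frac{\tilde f_v(\xi_{s,y})}{R_s},\qquad Z_v=\sum_yw_v(y),\qquad\hat q_v=\frac{w_v}{Z_v},
\]
taking $\hat q_v$ uniform if $Z_v=0$. As $\E[Z_v]=1$ and $\tilde f_v\le2M_s$,
\[
\E\|\hat q_v-w_v\|_1=\E|Z_v-1|\le\sqrt{2M_s/R_s}\le\kappa:=2m^{-\delta/(4d)}.
\]

For any cell $e$, the integral of the unrounded sampled array against $\bigotimes_{v\in e}w_v$ has mean $\la a\prod_{v\in e}\tilde f_v\ra$. Replace the $w_v$ by the $\hat q_v$ one at a time. Since the samples in different directions are independent, each replacement changes this mean by at most $\kappa$. Therefore
\[
\E[\hat T(\hat q)]=T(\tilde q)+O(m\kappa),\qquad\E[\hat U(\hat q)]=U(\tilde q)+O(m\kappa).
\]
Moreover, $Z_v\log Z_v\ge Z_v-1$ gives
\[
Z_v\KL(\hat q_v\|\mathrm{unif})\le\frac1{R_s}\sum_y\varphi\big(\tilde f_v(\xi_{s,y})\big).
\]
The relative entropy on the left is at most $\log R_s$, so its mean is at most $\la\varphi(f_v)\ra+\kappa\log R_s$.

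Now apply (G2) and (\ref{eq:gibbs}) to $\hat a$ and $\bigotimes\hat q_v$, with $\lambda$ rounded to a multiple of $1/m$, and average over the sample. The left side of (\ref{eq:capped}) is at most
\[
K+m^{1-\delta/3}+O_\Lambda(m\kappa\log m).
\]
Since $\beta K\ge m/(\log m\log^8n)$, the claim follows.

To deduce (\ref{eq:prodG}), take every $M_s=m^{1/(2d)}$ and $\Lambda=1$. For $|\lambda|\le1$ we have $\psi(\lambda)\le\lambda+3\lambda^2$, so optimizing in (\ref{eq:capped}) gives
\[
|T(\tilde q)-U(\tilde q)|\lesssim\sqrt{U(\tilde q)\beta K}+\beta K.
\]
Hence $\Delta(T(\tilde q),U(\tilde q))\lesssim\beta K$. The total variation distance between $q_v$ and $\tilde q_v$ is at most $\gamma_v$. So $|T(q)-T(\tilde q)|$ and $|U(q)-U(\tilde q)|$ are at most $D\sum\gamma_v$, which is $\lesssim bK$ by (\ref{eq:trunc}). The triangle inequality for $\sqrt\Delta$ proves (\ref{eq:prodG}).

To deduce (\ref{eq:prodP}), classify the light labelled cells by their levels $(j_1,\dots,j_d)$. There are at most $\delta^{-d}$ classes. Each contributes at most $T(\tilde q)$, where $\tilde q$ is formed with $M_s=m^{\delta j_s}$. The average of the $\tilde f_v$ in any direction is at most $2$, so $U(\tilde q)\le2^dU$. By (\ref{eq:capped}),
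\[
T^\circ(q)\le\frac{\delta^{-d}}{\Lambda}\big(2^d\psi(\Lambda)U+2\beta K\big),
\]
and we take $\Lambda=2\delta^{-d}/\theta$.
\end{proof}

We now remove the assumption of independence.

\begin{proposition}\label{prop:general}
Given $\varepsilon>0$, let $\delta=\delta(d,\varepsilon)$ be small enough. There are constants $C_1,C_2\ge1$, depending only on $d$ and $\varepsilon$, for which the following holds for large $n$. For every array and every law $Q$ on $[n]^V$, the numbers $p=\KL(Q\|\mathrm{unif})$, $\bar T=\E_Q[T]$ and $\bar U=\E_Q[U]$ satisfy
\begin{align}
\Delta(\bar T,\bar U)&\le C_1\beta p,\label{eq:genG}\\
\bar T&\le C_2\bar U+(b+\varepsilon\beta/2)\,p.\label{eq:genP}
\end{align}
\end{proposition}

\begin{proof}
Let $X$ have law $Q$. Independently of $X$, let $S\subset V$ contain each index independently with probability $z$. Let $q_v$ be the conditional law of $X_v$ given $S$ and $X_{S\setminus\{v\}}$, and put
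\[
F(z)=\sum_v\E[\KL(q_v\|\mathrm{unif})].
\]
Reveal the labels in the order given by independent uniform times in $[0,1]$. The chain rule then gives $\int_0^1F(z)\,dz=p$. Differentiating in $z$ gives
\[
F'(z)=\sum_{u\ne v}I_{uv},\qquad I_{uv}:=\E_S\big[I(X_u;X_v\mid X_{S\setminus\{u,v\}})\big]\ge0,
\]
where $I$ denotes conditional mutual information. Thus $F$ is nonnegative and nondecreasing, and $F(2\delta)\le p/(1-2\delta)$. By the mean value theorem and (\ref{eq:K}), we can fix $z\in[\delta,2\delta]$ with
\begin{equation}\label{eq:pin}
\E[K(q)]\le\frac p{1-2\delta},\qquad\sum_{u\ne v}I_{uv}\le\frac{2p}\delta.
\end{equation}

For a cell $e=\{v_1,\dots,v_d\}$, let $Q_e$ be the conditional law of $X_e$ given $S$ and $X_{S\setminus e}$. Let $Q_e^*$ be the product of its marginals. By the chain rule,
\begin{align*}
J_e:=\E[\KL(Q_e\|Q_e^*)]&=\sum_{j<k}\E_S\big[I(X_{v_j};X_{v_k}\mid X_{S\setminus e},X_{v_1},\dots,X_{v_{j-1}})\big]\\
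&\le\delta^{-d}\sum_{j<k}I_{v_jv_k}.
\end{align*}
The inequality holds because the event $S\cap(e\setminus\{v_j,v_k\})=\{v_1,\dots,v_{j-1}\}$ has probability at least $\delta^d$ and is independent of $S\setminus e$. Counting the cells through a pair of indexes, we get
\begin{equation}\label{eq:J}
\sum_{e\in\Pc}J_e\lesssim_\delta\beta p,\qquad\frac m{n^d}\sum_{\text{all }e}J_e\lesssim_\delta\frac m{n^2}\,p=o(\beta)\,p.
\end{equation}
We also have
\[
\E\Big[\KL\Big(\bigotimes_{v\in e}q_v\,\Big\|\,Q_e^*\Big)\Big]\le\sum_{v\in e}\E_S\big[I(X_v;X_{e\setminus\{v\}}\mid X_{S\setminus e})\big]\le dJ_e.
\]
Compare both $Q_e$ and $\bigotimes_{v\in e}q_v$ with $Q_e^*$ by (\ref{eq:hell}), then average and sum over cells. Convexity and subadditivity of $\Delta$ give
\begin{equation}\label{eq:transfer}
\Delta\big(\bar T,\E[T(q)]\big)\lesssim_\delta\beta p,\qquad\Delta\big(\bar U,\E[U(q)]\big)\le o(\beta)\,p.
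\end{equation}
By (\ref{eq:prodG}), (\ref{eq:pin}) and convexity, $\Delta(\E[T(q)],\E[U(q)])\lesssim\beta p$. Together these bounds prove (\ref{eq:genG}).

For (\ref{eq:genP}), we start from
\begin{equation}\label{eq:free}
(1-z)^d\,\bar T=\sum_{e\in\Pc}\E\big[\ind\{S\cap e=\emptyset\}\,a(X_e)\big].
\end{equation}
The family $q$, and with it the meaning of light and heavy, is determined by $(S,X_S)$. If $S\cap e=\emptyset$, the conditional law of $X_e$ given $(S,X_S)$ is $Q_e$, and its marginals are the $q_v$.

Consider first the heavy labelled cells. Put
\[
\ell_v=\frac{\log f_v(X_v)}{\log m}\,\ind\{f_v(X_v)>m^\delta\}.
\]
Since $\delta j_v(X_v)\le\ell_v+\delta$, a heavy cell has $\sum_{v\in e}\ell_v\ge1-(d+1)\delta$. For $f>m^\delta$ we have $f\log f\le(1+o(1))\varphi(f)$. So, for $v\notin S$, the conditional mean of $\ell_v$ is at most $(1+o(1))\la\varphi(f_v)\ra/\log m$. Each index lies in $D=b\log m$ cells. By (\ref{eq:pin}), the heavy part of (\ref{eq:free}) is therefore at most
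\begin{equation}\label{eq:heavy}
\frac{(1+o(1))\,b\,p}{(1-(d+1)\delta)(1-2\delta)}.
\end{equation}

For the light part, (\ref{eq:gibbs}) gives, for $L\ge1$ and $0\le g\le1$,
\[
\E_{Q_e}[g]\le\frac1L\KL(Q_e\|Q_e^*)+e^L\E_{Q_e^*}[g].
\]
We apply this with $g$ equal to $a$ times the indicator of being light. The light part of (\ref{eq:free}) is at most
\[
\frac1L\sum_{e\in\Pc}J_e+e^L\E[T^\circ(q)].
\]
By (\ref{eq:J}), some $L=L(d,\delta)$ makes the first term at most $\delta\beta p$. For the second term, use (\ref{eq:prodP}) with $\theta=\delta e^{-L}/2$, together with (\ref{eq:pin}) and the bound $\E[U(q)]\le2\bar U+o(\beta)p$ from (\ref{eq:transfer}). For large $n$, the light part is at most
\[
2e^LC_0\bar U+3\delta\beta p.
\]
Add (\ref{eq:heavy}) and divide by $(1-z)^d\ge(1-2\delta)^d$. This gives (\ref{eq:genP}) once $\delta$ is small enough.
\end{proof}

We can now finish part (ii). Put $B=b+\varepsilon\beta$ and $\nu=4C_1C_2\beta$. For large $n$ we have $\rho(b+\varepsilon\beta/2)\le B$. We claim that, for every $Q$ and every real $\lambda\le1/B$,
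\begin{equation}\label{eq:dual}
\lambda(\bar T-\bar U)-\nu\lambda^2\bar U\le p/\rho.
\end{equation}
If $|\lambda|\le1/(4C_1\beta)$, then (\ref{eq:genG}) gives
\[
|\lambda|\,|\bar T-\bar U|\le|\lambda|\Big(C_1\beta p+2\sqrt{C_1\beta p\bar U}\Big)\le\frac p2+4C_1\beta\lambda^2\bar U.
\]
Otherwise $C_2|\lambda|\le\nu\lambda^2$. The claim then follows from $\bar T\ge0$ when $\lambda<0$, and from (\ref{eq:genP}) when $\lambda>0$.

Let $G(x)=\lambda(T(x)-U(x))-\nu\lambda^2U(x)$. By (\ref{eq:gibbs}) and (\ref{eq:dual}), $\E[e^{\rho G(X)}]\le1$ for uniform $X$. On permutations $U$ is the constant $\mu=\E[T]$, so (\ref{eq:iid}) yields
\begin{equation}\label{eq:mgf}
\E\big[e^{\lambda(T-\mu)}\big]\le e^{\nu\lambda^2\mu}\qquad(\lambda\le1/B).
\end{equation}
Apply Markov's inequality with $\lambda=\pm t/(2\nu\mu+Bt)$. Each tail is at most
\[
\exp\left\{-\frac{t^2(\nu\mu+Bt)}{(2\nu\mu+Bt)^2}\right\}\le\exp\left\{-\frac{t^2}{4\nu\mu+Bt}\right\}.
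\]
This proves part (ii) with $C=16C_1C_2$. \hfill$\square$

\begin{remark}
Since (\ref{eq:mgf}) holds for all negative $\lambda$, these patterns also have a Gaussian lower tail, $\P(T\le\mu-t)\le\exp\{-t^2/(C\beta\mu)\}$.
\end{remark}

\section{Conclusion and Open Questions}

Between $n\log n$ and $n^2$ selections, and with $A$ of the same order as $B$, the optimal coefficient of $t$ in (\ref{def:B}) is asymptotically $m/(n\log m)$. It is the same in every fixed dimension $d\ge3$.

We have not optimized $A$, and our constant depends on $d$ and $\varepsilon$. In particular, we do not know whether the pair $(12,6)$ of Theorem \ref{thm:BS} remains attainable up to $(6-o(1))n\log n$ cells. Our patterns are also obtained at random, and it would be interesting to find explicit ones that satisfy (\ref{def:B}) with fixed constants and with order $n\log n$ cells.

\end{document}
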